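# Uniqueness theorem for Cayley–Dickson neural networks: an orientation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi proved the uniqueness theorem for three-layered quaternionic neural networks without hidden biases. We determine how far it extends to the Cayley–Dickson algebras of dimension $d=4,8,16,\dots$, for the split hyperbolic tangent with arbitrary signs on its components. Without hidden biases, the theorem holds if and only if $d=4$ or the activation function reverses orientation. Thus it fails for ordinary octonionic networks, but it holds in all these dimensions, despite zero divisors, when the output weights multiply from the opposite side. Whenever it holds, the connection weights of irreducible networks remain unique if hidden biases are allowed. For ordinary quaternionic networks, the biases are then unique as well. We also give transformations that generate all networks I/O-equivalent to a given one. For the ordinary activation function and $d\ge8$, we prove uniqueness of the weights under regularity and size conditions, with a size bound that is sharp for octonions.

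**Keywords:** Neural networks; Quaternion; Octonion; Cayley–Dickson algebra; Singularity; Uniqueness theorem

## 1. Introduction

The Cayley–Dickson construction continues the sequence of real numbers, complex numbers and quaternions to octonions, sedenions and algebras of every dimension $2^k$. Several of these algebras have been used in neural networks. Arena et al. studied quaternionic multilayer perceptrons [1]. Popa introduced octonionic networks [2], and Saoud and Al-Marzouqi studied sedenionic networks [3]. Buchholz and Sommer used Clifford algebras [4]. Kobayashi and Nakajima proposed twisted quaternionic networks, in which the order of multiplication differs between layers, and discussed their reducibility [5].

A uniqueness theorem says that the input-output (I/O) map of an irreducible network determines its parameters up to evident symmetries. Such theorems underlie the analysis of singularities and plateaus in learning [6]. Sussmann obtained the theorem for three-layered real-valued networks [7]. Fefferman [8] and Vlačić and Bölcskei [9] treated deep real-valued networks, and Farrugia-Roberts described the equivalence classes of reducible three-layered ones [10]. Nitta obtained complex-valued versions [11]. Kobayashi showed that hidden biases cause an exceptional reducibility in the complex case [12]. He later proved the theorem for quaternionic networks without hidden biases [13], which is the result closest to ours. We know of no earlier uniqueness theorem for octonions or higher Cayley–Dickson algebras.

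Beyond quaternions, a new difficulty appears. A hidden neuron of dimension $d$ consists of $d$ real units. Two quaternionic neurons without biases share all of their real units or none, so Sussmann's argument can be applied neuron by neuron. Without associativity, two neurons can share some units but not others, and cancellation can involve many neurons at once. The real-valued theorems do not decide whether this happens.

In the present work, we show that it is decided by the orientation of the activation function. For three-layered networks in dimension $d=2^k\ge4$, with a split hyperbolic tangent carrying arbitrary signs, we prove the following.

1. The uniqueness theorem without hidden biases holds exactly when $d=4$ or the activation function reverses orientation. In these cases, the connection weights of irreducible networks are unique even with hidden biases (Theorem 2). In particular, the theorem of [13] holds with arbitrary biases, irreducibility being a condition on the weights alone.
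2. All I/O-equivalences, including those of reducible networks with biases, are generated by four kinds of transformation (Theorem 3). They are in closed form unless $d\ge16$ and the activation function preserves orientation.
3. For the ordinary activation function and $d\ge8$, an irreducible network with fewer than $d/2$ hidden neurons, all satisfying an explicit regularity condition, has unique weights among networks of at most that size. Counterexamples exist with at most $d^2/16$ hidden neurons, so the bound is sharp for octonions (Theorem 4).
4. The results for orientation-reversing activation functions also hold in split Cayley–Dickson algebras and Clifford algebras of dimension at least four (Theorem 5).

We reduce the problem to the invertibility of one element of the group algebra of the right multiplication group of the basis units. Kirshtein determined the structure of this group [14]. Our main step is to decompose the element into blocks and to compute their determinants modulo 2.

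Section 2 recalls the real-valued case. Section 3 introduces the networks and their reducibility. Section 4 proves the uniqueness theorem, and Section 5 studies exceptional reducibility. Section 6 treats other algebras, and Section 7 concludes.

## 2. Real-valued neural networks

All networks in this paper have $m\ge1$ input neurons, one hidden layer and one linear output neuron. The following terms are used over every algebra.

**Definition 1.** Networks with the same I/O map are *I/O-equivalent*. A network is *minimal* if no I/O-equivalent network has fewer hidden neurons. It is *bias-free* if all its hidden biases are zero.

For a vector $\mathbf v$ in a Euclidean space and $t\in\mathbf R$, put

$$T_{\mathbf v,t}(\mathbf x)=\tanh(\langle\mathbf v,\mathbf x\rangle+t),\qquad T_{\mathbf v}=T_{\mathbf v,0}.\tag{1}$$

Then $T_{-\mathbf v,-t}=-T_{\mathbf v,t}$. Sussmann showed that there are no other linear relations for $\mathbf v\neq\mathbf 0$.

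**Lemma 1** ([7]). *Let $\mathbf v_1,\dots,\mathbf v_n$ be non-zero, and suppose that $(\mathbf v_a,t_a)\ne\pm(\mathbf v_b,t_b)$ for $a\ne b$. Then the functions $T_{\mathbf v_a,t_a}$ and the constant $1$ are linearly independent over $\mathbf R$.*

By taking coordinates, we may use Lemma 1 with vector coefficients. Its bias-free case gives the model for our main theorem.

**Theorem 1** ([7]). *Consider real-valued networks $c_0+\sum_a c_aT_{\mathbf w_a}$ whose hidden neurons satisfy $c_a\ne0$, $\mathbf w_a\ne\mathbf 0$ and $\mathbf w_a\ne\pm\mathbf w_b$ for $a\ne b$. Two such networks are I/O-equivalent only if they differ by a permutation of hidden neurons and sign changes $(c_a,\mathbf w_a)\mapsto(-c_a,-\mathbf w_a)$.*

## 3. Cayley–Dickson neural networks

### 3.1. Cayley–Dickson algebras

Let $A_0=\mathbf R$, with trivial conjugation. Define $A_k=A_{k-1}\oplus A_{k-1}$ by

$$(p,q)(p',q')=(pp'-\overline{q'}q,\ q'p+q\overline{p'}),\qquad\overline{(p,q)}=(\bar p,-q).\tag{2}$$

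The algebras $A_2$, $A_3$ and $A_4$ are the quaternions, octonions and sedenions. We fix $k\ge2$ and write $A=A_k$ and $d=2^k$.

The standard basis $(e_g)$ is indexed by $V=\mathbf F_2^k$. Write $V=U\cup(U+\ell)$, where $U=\mathbf F_2^{k-1}$ and $\ell$ is the last coordinate vector. The basis is defined inductively by $e_0=1$, $e_g=(e_g,0)$ and $e_{g+\ell}=(0,e_g)$ for $g\in U$. We take it to be orthonormal. Note that $|U|=d/2$ is even.

By induction, $e_ge_h=\pm e_{g+h}$. We use the following standard facts [15, Sections 2 and 3]. For distinct non-zero $g,h$, we have $\bar e_g=-e_g$ and $e_ge_h=-e_he_g$. For all $p,q,q'\in A$,

$$\overline{pq}=\bar q\,\bar p,\qquad\langle pq,q'\rangle=\langle q,\bar pq'\rangle=\langle p,q'\bar q\rangle.\tag{3}$$

Put $R_gq=qe_g$. For $g\ne0$, the matrix $R_g$ is orthogonal and, by (3), skew-symmetric. Hence $R_g^2=-I$. The same holds for left multiplication by $e_g$. Conjugation and linear maps of $A$ act on $A^m$ entry by entry.

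### 3.2. Network model

Given signs $\varepsilon_g=\pm1$, define the split activation function

$$f(q)=\sum_{g\in V}\varepsilon_g\tanh(\langle q,e_g\rangle)\,e_g.\tag{4}$$

**Definition 2.** The function $f$ is *ordinary* if all $\varepsilon_g=1$. It *preserves orientation* if $\prod_g\varepsilon_g=1$, and it *reverses orientation* if $\prod_g\varepsilon_g=-1$.

Hidden neuron $a$ has a weight vector $\mathbf w_a\in A^m$, a bias $\theta_a\in A$ and an output weight $c_a\in A$. The I/O map is

$$\mu(\mathbf x)=c_0+\sum_{a=1}^nc_af(\mathbf w_a\cdot\mathbf x+\theta_a),\qquad\mathbf w_a\cdot\mathbf x=\sum_{b=1}^mw_{ab}x_b.\tag{5}$$

Networks that are compared always have the same $A$, $f$ and $m$. The model with all weights on the right is converted into (5) by conjugating inputs, outputs and parameters. See [16] for transformations between left and right quaternionic networks.

### 3.3. Reducibility and equivalence

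If $d=4$ and $f$ preserves orientation, let $\Gamma=\{\pm e_g:g\in V\}$ be the quaternion group. In all other cases, let $\Gamma=\{\pm1\}$. Put $\lambda(\pm e_g)=\varepsilon_0\varepsilon_g$. Then

$$f(uq)=\lambda(u)\,uf(q)\qquad(u\in\Gamma).\tag{6}$$

This is clear for $u=\pm1$. For the quaternion group, it follows from $\varepsilon_{g+h}=\varepsilon_0\varepsilon_g\varepsilon_h$, which holds because the four signs have product $1$. Consequently, the *rotation*

$$(c_a,\mathbf w_a,\theta_a)\mapsto(\lambda(u)c_a\bar u,\ u\mathbf w_a,\ u\theta_a)\qquad(u\in\Gamma)\tag{7}$$

does not change the I/O map. For $u=-1$, it is a sign change.

**Definition 3.** Two networks are *equivalent* if they differ by rotations and a permutation of hidden neurons. They are *weight-equivalent* if, after such transformations, they differ at most in their hidden biases.

**Definition 4.** A network is *irreducible* if its hidden neurons satisfy the following conditions, and *reducible* otherwise.

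1. $c_a\ne0$ for all $a$.
2. $\mathbf w_a\ne\mathbf 0$ for all $a$.
3. $\mathbf w_a\ne u\mathbf w_b$ for all $a\ne b$ and $u\in\Gamma$.

This definition does not involve the biases. Networks in which neurons have equal weight vectors but different biases are covered by Theorem 3.

**Proposition 1.** *A reducible bias-free network is I/O-equivalent to a bias-free network with fewer hidden neurons.*

**Proof.** A neuron violating condition 1 or 2 contributes zero and can be removed. If condition 3 fails, a rotation makes two weight vectors equal, and the two neurons can be merged by adding their output weights. □

### 3.4. Real units

By (3), we have $\langle\mathbf w\cdot\mathbf x,e_g\rangle=\langle\bar{\mathbf w}e_g,\mathbf x\rangle$. Hence $\mu-c_0$ is the sum, over all $a$ and $g$, of the functions $yT_{\mathbf v,t}$ with

$$(y,\mathbf v,t)=(\varepsilon_gc_ae_g,\ \bar{\mathbf w}_ae_g,\ \langle\theta_a,e_g\rangle).\tag{8}$$

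We call (8) *real unit $g$ of neuron $a$*. It has outgoing weight $y$, incoming vector $\mathbf v$ and bias $t$. If no $\mathbf w_a$ is zero, Lemma 1 shows that $\mu$ determines $c_0$.

**Definition 5.** For $\mathbf v\ne\mathbf 0$, list the real units with incoming vector $\pm\mathbf v$. Negating triples where necessary, write them as $(y_i,\mathbf v,t_i)$. The connection weights are *separated* if, for every $\mathbf v$, different sets of indices $i$ give different sums of the $y_i$.

For fixed non-zero $\mathbf w_a$, this excludes only finitely many proper subspaces of the output weights.

**Proposition 2.** *Fix $c_0$ and the connection weights, with all $\mathbf w_a\ne\mathbf 0$. Different choices of hidden biases always give different I/O maps if and only if the weights are separated.*

**Proof.** Suppose that biases $(t_i)$ and $(t_i')$ give the same map. By Lemma 1, for every $\mathbf v$ and $t$,
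$$\sum_{i:\,t_i=t}y_i=\sum_{i:\,t_i'=t}y_i.$$
If the weights are separated, the two index sets coincide. Thus $t_i=t_i'$ for all $i$.

Conversely, suppose that two different index sets have the same sum $y$. Put $t_i=1$ on one of them, and give bias $0$ to all other real units of the network. Either choice adds $y(T_{\mathbf v,1}-T_{\mathbf v})$ to the bias-free map. □

## 4. Uniqueness theorem

### 4.1. Reduction to a group algebra

A *signed shift* is a linear map $Q$ of $A$ such that $Qe_h=\pm e_{h+\tau}$ for all $h$, where $\tau\in V$ is fixed. We call $\tau$ its *shift*. Let $P$ be the finite group of signed shifts modulo $\pm I$. Let $r_g\in P$ be the class of $R_g$, and let $G$ be the subgroup generated by the $r_g$. We have $r_0=r_g^2=1$. In the real group algebra, define

$$\delta=\sum_{g\in V}\varepsilon_gr_g\in\mathbf R[G]\subset\mathbf R[P].\tag{9}$$

The signs in (9) are scalars. They should not be confused with the matrix $-I$, whose class is $1$.

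Let $\mathcal S$ be the space of finite sums of functions $yT_{\mathbf v,t}$, with $y\in A$, $\mathbf v\in A^m\setminus\{\mathbf 0\}$ and $t\in\mathbf R$. Let $\mathcal S_0$ be the subspace spanned by the terms with $t=0$. By Lemma 1, each element of $\mathcal S_0$ is a sum of terms $yT_{\mathbf v}$ with $y\ne0$ and distinct $\pm\mathbf v$, uniquely up to order and sign changes. The number of these terms is its *length*.

A signed shift $Q$ acts linearly on $\mathcal S_0$ by

$$yT_{\mathbf v}\mapsto(Qy)T_{Q\mathbf v}.\tag{10}$$

This is well defined by Lemma 1, and $-I$ acts trivially. Thus $\mathcal S_0$ is an $\mathbf R[P]$-module.

**Definition 6.** The *symbol* of a network $N$ is $\sigma(N)=\sum_{a=1}^nc_aT_{\bar{\mathbf w}_a}\in\mathcal S_0$.

Every element of length $n$ is the symbol of a bias-free network with $n$ hidden neurons. That network is irreducible if $\Gamma=\{\pm1\}$.

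**Proposition 3.** *A bias-free network $N$ has I/O map $c_0+\delta\sigma(N)$. Any two I/O-equivalent networks satisfy $\delta\sigma(N_1)=\delta\sigma(N_2)$.*

**Proof.** The first assertion follows from (8) and (10). By Lemma 1, there is a linear map on $A\oplus\mathcal S$ that annihilates constants and sends $yT_{\mathbf v,t}$ to $yT_{\mathbf v}$. It sends the I/O map of any network $N$ to $\delta\sigma(N)$. □

The group $G$ also acts on the pairs $\pm\mathbf v$.

**Definition 7.** A non-zero vector $\mathbf v$ is *regular* if $\pm\mathbf v$ has trivial stabilizer in $G$. Neuron $a$ is *regular* if $\bar{\mathbf w}_a$ is regular. The *orbit* of neuron $a$ is the $G$-orbit of $\pm\bar{\mathbf w}_a$.

A vector is regular if one of its entries has $d$ non-zero real coordinates with distinct absolute values. In particular, almost every vector is regular. If $\mathbf v$ is regular, $c\ne0$ and $\omega\in\mathbf R[G]$, then the length of $\omega(cT_{\mathbf v})$ is the number of non-zero coefficients of $\omega$.

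### 4.2. The orientation criterion

For $h\in U$, let $\kappa_h\in P$ be the class of the map that negates $e_h$ and $e_{h+\ell}$ and fixes the other basis elements. Let $z$ be the class of $(p,q)\mapsto(p,-q)$. Let $K$ be the group generated by $r_\ell$, $z$ and all $\kappa_h$.

The next lemma contains the group theory that we need. Relation (11) is a form of [14, Lemma 14].

**Lemma 2.**

1. *The group $K$ is an elementary abelian 2-group. As such, the only relation among its listed generators is $\prod_{h\in U}\kappa_h=1$.*
2. *The cosets $r_hK$, $h\in U$, are distinct, and $r_gr_h\in r_{g+h}K$ for $g,h\in U$.*
3. *The matrix $R_\ell$ anticommutes with $R_g$ for $g\notin\{0,\ell\}$. Hence $r_\ell$ commutes with every $r_g$.*
4. *For $g,h\in U$, we have $\kappa_hr_g=r_g\kappa_{g+h}$ and*
$$r_{g+\ell}=r_gr_\ell\kappa_0\kappa_g.\tag{11}$$

**Proof.** For $g\in U\setminus\{0\}$, formula (2) gives

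$$R_g(p,q)=(pe_g,-qe_g),\quad R_\ell(p,q)=(-q,p),\quad R_{g+\ell}(p,q)=(e_gq,e_gp).\tag{12}$$

The matrices defining the generators of $K$ commute up to sign and have square $\pm I$. Suppose that a product of distinct generators is trivial. Its shift is zero, so $r_\ell$ does not occur. It has equal signs on $e_0$ and $e_\ell$, so $z$ does not occur. It then contains all the $\kappa_h$ or none. This proves 1.

Elements of $K$ have shift $0$ or $\ell$, so the cosets in 2 are distinct. By (12), the map $R_{g+h}^{-1}R_gR_h$ has the form $(p,q)\mapsto(Sp,\pm Sq)$ with $S$ a diagonal sign matrix. The class of every such map lies in $K$. This proves 2.

Assertion 3 follows directly from (12). The first relation in 4 holds because $R_g$ has shift $g$. Relation (11) is trivial for $g=0$. For $g\ne0$, we have $R_gR_\ell(p,q)=(-qe_g,-pe_g)$. The element $e_g$ commutes with $e_h$ for $h\in\{0,g\}$ and anticommutes with it otherwise. Hence, on $e_h$ and $e_{h+\ell}$, the map $R_{g+\ell}$ equals $-R_gR_\ell$ if $h\in\{0,g\}$, and $R_gR_\ell$ otherwise. This is (11). □

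**Lemma 3.** *Let $\gamma,s\in\mathbf F_2^U$ satisfy $\sum_g\gamma_g=1$ and $\sum_gs_g=0$. Then the matrix $(\gamma_{g+h}+s_g+s_h)_{g,h\in U}$ is invertible over $\mathbf F_2$.*

**Proof.** Put $C=(\gamma_{g+h})$, and let $\mathbf 1$ be the all-ones vector. The matrix $C$ is a sum of an odd number of commuting permutation matrices, each with square $I$. Over $\mathbf F_2$, this gives $C^2=I$, $C\mathbf 1=\mathbf 1$ and $\mathbf 1^TC=\mathbf 1^T$. Also $\mathbf 1^Ts=\mathbf 1^T\mathbf 1=0$.

A vector $\eta$ in the kernel satisfies
$$C\eta+s(\mathbf 1^T\eta)+\mathbf 1(s^T\eta)=0.$$
Multiplication by $\mathbf 1^T$ gives $\mathbf 1^T\eta=0$. Multiplication by $C$ then gives $\eta=(s^T\eta)\mathbf 1$. Therefore $s^T\eta=(s^T\eta)(s^T\mathbf 1)=0$, and $\eta=0$. □

**Lemma 4.** *If $f$ reverses orientation, then $\delta$ is invertible in $\mathbf R[P]$. If $f$ preserves orientation, then $\delta\omega=0$ for some non-zero $\omega\in\mathbf R[G]$.*

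**Proof.** For $g\in U$, put
$$\xi_g=\varepsilon_g\varepsilon_{g+\ell}\,r_gr_{g+\ell}=\varepsilon_g\varepsilon_{g+\ell}\,r_\ell\kappa_0\kappa_g.$$
These elements of $\mathbf R[G]$ commute and have square $1$, and

$$\delta=\sum_{g\in U}\varepsilon_gr_g(1+\xi_g).\tag{13}$$

For a character $\chi:K\to\{\pm1\}$, put $\pi_\chi=|K|^{-1}\sum_{\alpha\in K}\chi(\alpha)\alpha$. Then $\alpha\pi_\chi=\chi(\alpha)\pi_\chi$ for $\alpha\in K$, and $\sum_\chi\pi_\chi=1$.

Suppose that $f$ reverses orientation. By Lemma 2, the elements $r_h\pi_\chi$, $h\in U$, are linearly independent. Let $W_\chi$ be their span. The same lemma gives

$$\delta r_h\pi_\chi=\sum_{g\in U}\pm\bigl(1+\varepsilon_g\varepsilon_{g+\ell}\,\chi(r_\ell\kappa_h\kappa_{g+h})\bigr)\,r_{g+h}\pi_\chi.\tag{14}$$

Thus left multiplication by $\delta/2$ preserves $W_\chi$, and its matrix $M$ has entries in $\{0,\pm1\}$. Define $s,\gamma\in\mathbf F_2^U$ by
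$$(-1)^{s_h}=\chi(\kappa_h),\qquad(-1)^{\gamma_g}=-\varepsilon_g\varepsilon_{g+\ell}\,\chi(r_\ell).$$
By (14),

$$M_{g+h,h}\equiv\gamma_g+s_h+s_{g+h}\pmod 2.\tag{15}$$

The relation $\prod_h\kappa_h=1$ gives $\sum_hs_h=0$. Since $|U|$ is even, we have $\prod_{g\in U}(-1)^{\gamma_g}=\prod_{g\in V}\varepsilon_g=-1$, so $\sum_g\gamma_g=1$. By Lemma 3, $\det M$ is odd.

Hence, for each $\chi$, there is $\eta_\chi\in W_\chi$ with $\delta\eta_\chi=\pi_\chi$. The sum of the $\eta_\chi$ is a right inverse of $\delta$. As $\mathbf R[P]$ is finite-dimensional, it is a two-sided inverse.

Suppose now that $f$ preserves orientation, and put $\omega=\prod_{g\in U}(1-\xi_g)$. By (13), $\delta\omega=0$. By Lemma 2(1), there is a character with
$$\chi(\kappa_g)=\varepsilon_g\varepsilon_{g+\ell},\qquad\chi(r_\ell)=-\varepsilon_0\varepsilon_\ell,\qquad\chi(z)=1.$$
It satisfies $\xi_g\pi_\chi=-\pi_\chi$ for all $g$. Hence $\omega\pi_\chi=2^{d/2}\pi_\chi$, and $\omega\ne0$. □

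### 4.3. Main theorem

**Theorem 2.** *Let $A$ be the Cayley–Dickson algebra of dimension $d\ge4$, and let $f$ be given by (4).*

1. *Suppose that $d=4$ or that $f$ reverses orientation. Let $N_1$ and $N_2$ be I/O-equivalent irreducible networks with $n_1$ and $n_2$ hidden neurons and arbitrary biases. Then $n_1=n_2$, and the networks are weight-equivalent. They are equivalent if both are bias-free, or if the weights of $N_1$ are separated.*
2. *Suppose that $d\ge8$ and that $f$ preserves orientation. Then there is an irreducible bias-free network, with a non-empty hidden layer of regular neurons, whose I/O map is zero.*

*Thus the uniqueness theorem for irreducible bias-free networks holds if and only if $d=4$ or $f$ reverses orientation.*

**Proof.** In part 1, the output biases agree by Lemma 1.

Suppose that $f$ reverses orientation. Proposition 3 and Lemma 4 give $\sigma(N_1)=\sigma(N_2)$. By irreducibility and Lemma 1, we have $n_1=n_2$, and the pairs $(c_a,\mathbf w_a)$ agree up to order and sign changes.

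Suppose that $d=4$ and that $f$ preserves orientation. Since $A$ is an associative division algebra, irreducibility implies that the incoming vectors of the real units of each network are distinct up to sign. Their outgoing weights are non-zero. By Lemma 1, real unit $0$ of a neuron $(c_b',\mathbf w_b',\theta_b')$ of $N_2$ equals, up to sign, some real unit $g$ of some neuron $a$ of $N_1$. Thus
$$(c_b',\bar{\mathbf w}_b')=\pm(\varepsilon_0\varepsilon_gc_ae_g,\ \bar{\mathbf w}_ae_g).$$
These are the weights produced by (7) with $u=\pm\bar e_g$. The map $b\mapsto a$ is injective because $N_2$ is irreducible. By symmetry, $n_1=n_2$.

In both cases, the networks are weight-equivalent. Rotations preserve zero biases, so bias-free networks are equivalent. For separated weights, equivalence follows from Proposition 2.

For part 2, take $\omega$ from Lemma 4, a regular vector $\mathbf v$ and $c\ne0$. The non-zero element $\omega(cT_{\mathbf v})$ is the symbol of an irreducible bias-free network with regular neurons. With $c_0=0$, its I/O map is $\delta\omega(cT_{\mathbf v})=0$. Doubling its output weights gives an inequivalent irreducible network with the same map. □

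The proof shows that irreducible networks have separated weights when $d=4$ and $f$ preserves orientation. This removes the restriction on biases in [13].

**Corollary 1.** *I/O-equivalent irreducible quaternionic networks with the ordinary activation function and arbitrary biases are equivalent.*

**Corollary 2.** *Suppose that $d=4$ or that $f$ reverses orientation. Then every irreducible network is minimal, and every minimal bias-free network is irreducible.*

**Proof.** Let $N_2$ be I/O-equivalent to an irreducible network $N_1$. By Proposition 3, they remain I/O-equivalent when all hidden and output biases are set to zero. Make the second network irreducible by repeated use of Proposition 1. Theorem 2 then gives $n_1\le n_2$. The last assertion is Proposition 1. □

The next corollary uses only the ordinary activation function. Its order of multiplication is the twist introduced for quaternions in [5].

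**Corollary 3.** *Let $f$ be ordinary and $d=2^k\ge4$. Consider networks*

$$c_0+\sum_{a=1}^nf(\mathbf w_a\cdot\mathbf x)\,c_a\tag{16}$$

*whose hidden neurons satisfy $c_a\ne0$, $\mathbf w_a\ne\mathbf 0$ and $\mathbf w_a\ne\pm\mathbf w_b$ for $a\ne b$. Each such network is I/O-equivalent to exactly $2^nn!$ such networks, namely those obtained by permutations and sign changes.*

**Proof.** By (3), the conjugate of (16) has the form (5), with output weights $\bar c_a$ and activation function $q\mapsto\overline{f(q)}$. This function has $d-1$ negative signs, so it reverses orientation. Apply Theorem 2. □

## 5. Exceptional reducibility

### 5.1. All I/O-equivalent networks

We first describe the kernel of $\delta$. Define a finite set $\Omega\subset\mathbf R[G]$ as follows.

If $f$ reverses orientation, let $\Omega$ be empty.

If $f$ preserves orientation and $d\in\{4,8\}$, put $X_g=\varepsilon_gr_g$. Let $\Omega$ consist of the elements

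$$\omega=\prod_{i=1}^{d/2-1}(1-X_{g_i}X_{h_i}),\tag{17}$$

where $\{g_1,h_1\},\dots,\{g_{d/2},h_{d/2}\}$ runs through the ordered partitions of $V$ into pairs. Such products over pairs are a standard construction of combinatorial trades; see, for example, [17].

If $f$ preserves orientation and $d\ge16$, consider left multiplication by $\delta$ on $\mathbf R[G]$. It is symmetric because $r_g^2=1$, and it is singular by Lemma 4. Its minimal polynomial is therefore $X\Phi(X)$ with $\Phi(0)\ne0$. Let $\Omega=\{\Phi(\delta)\}$.

In every case, $\Omega$ is independent of the numbers of input and hidden neurons.

**Lemma 5.** *The kernel of $\delta$ on $\mathcal S_0$ consists of the finite sums of elements $\omega(cT_{\mathbf v})$ with $\omega\in\Omega$.*

**Proof.** The first case follows from Lemma 4. In the third case, $\delta\Phi(\delta)=0$, and $\Phi(\delta)$ acts on the kernel as the non-zero scalar $\Phi(0)$.

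Consider the second case. The algebra is alternative, so $(xp)q+(xq)p=x(pq+qp)$. Hence the $R_g$ commute up to sign, and the $X_g$ commute. We have $X_g^2=1$ and, by Lemma 2,
$$\prod_{g\in V}X_g=\prod_{g\in U}\xi_g=1.$$
Put $Y_i=X_{g_i}X_{h_i}$. Then $Y_i\omega=-\omega$ for $i<d/2$. This also holds for $i=d/2$, because $Y_{d/2}$ is the product of the other $Y_i$, whose number is odd. Thus $\delta\omega=\sum_iX_{g_i}(1+Y_i)\omega=0$.

Conversely, $\mathcal S_0$ is the direct sum of the joint eigenspaces of the $X_g$. The kernel of $\delta$ is the sum of those on which exactly half of the eigenvalues are $-1$. For such an eigenspace, choose a partition that pairs opposite eigenvalues. The corresponding $\omega$ acts on it as $2^{d/2-1}$, so the eigenspace lies in $\omega\mathcal S_0$. □

**Definition 8.** The following operations and their inverses are the *elementary transformations*.

1. Permute hidden neurons, or apply a sign change.
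2. Merge two neurons with equal weight vectors and biases by adding their output weights. Alternatively, delete a neuron with $c_a=0$ or $\mathbf w_a=\mathbf 0$, adding its constant contribution to $c_0$.
3. Interchange the biases of two real units that lie in different neurons and have the same incoming vector and the same outgoing weight.
4. Insert the bias-free neurons given by the terms of a symbol $\omega(cT_{\mathbf v})$, where $\omega\in\Omega$.

Operation 3 is the counterpart of the exceptional reducibility caused by biases in [12]. Operation 4 is absent if $f$ reverses orientation. For quaternions, it inserts a neuron and the negative of one of its rotations, so it may be replaced by (7). For octonions, it inserts at most eight neurons, and exactly eight when $\mathbf v$ is regular and $c\ne0$ with $f$ ordinary (see Lemma 7 below).

**Theorem 3.** *For every $d=2^k\ge4$ and every $f$ in (4), two networks with arbitrary weights and biases are I/O-equivalent if and only if a finite sequence of elementary transformations takes one to the other.*

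**Proof.** The transformations preserve the I/O map by (8), Proposition 3 and Lemma 5.

Conversely, let $N_1$ and $N_2$ be I/O-equivalent. By operation 2, we may assume that no weight vector is zero. The output biases then agree, and we may take them to be zero.

Consider hidden layers with non-zero weight vectors, modulo operations 1–3. They form an abelian group $\mathcal N$ under juxtaposition, with inverses obtained by negating output weights. Write $[c,\mathbf v,\theta]$ for the class of the neuron $(c,\bar{\mathbf v},\theta)$. For real $t$, put
$$\Delta(y,\mathbf v,t)=[\varepsilon_0y,\mathbf v,t]-[\varepsilon_0y,\mathbf v,0].$$
This is additive in $y$, and it is unchanged when all three arguments are negated. By Lemma 1, there is an additive map $\Lambda:\mathcal S\to\mathcal N$ with $\Lambda(yT_{\mathbf v,t})=\Delta(y,\mathbf v,t)$.

Let $(y,\mathbf v',t)$ be real unit $g$ of the neuron $(c,\bar{\mathbf v},\theta)$. Real unit $0$ of the neuron $(\varepsilon_0y,\overline{\mathbf v'},0)$ is $(y,\mathbf v',0)$. Applying operation 3 to these two units gives

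$$[c,\mathbf v,\theta]=[c,\mathbf v,\theta-te_g]+\Delta(y,\mathbf v',t).\tag{18}$$

Let $N^0$ be the network $N$ with its hidden biases set to zero. Applying (18) to all real units in turn, we obtain

$$[N]=[N^0]+\Lambda(\mu_N).\tag{19}$$

Therefore $[N_1]-[N_2]=[N_1^0]-[N_2^0]$.

By Lemma 1 and operations 1 and 2, the class of a bias-free layer depends only on its symbol. By Proposition 3 and Lemma 5, the difference $\sigma(N_1)-\sigma(N_2)$ is a finite sum of elements $\omega(cT_{\mathbf v})$. Inserting the corresponding neurons into $N_2$ by operation 4 gives a network in the class of $N_1$. □

### 5.2. The ordinary activation function

In this subsection, $d\ge8$ and $f$ is ordinary. We estimate the number of regular neurons needed for uniqueness to fail.

**Lemma 6.** *If $g\ne h$ and $r_gr_h=r_{g'}r_{h'}$, then $\{g,h\}=\{g',h'\}$.*

**Proof.** Comparing shifts gives $g+h=g'+h'\neq 0$, so the two pairs are equal or disjoint. Suppose that they are disjoint.

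First let all four indices be non-zero. Put $p=e_h$, $q=e_g$, $p'=e_{h'}$ and $q'=\pm e_{g'}$, choosing the sign so that

$$(xp)q=(xp')q'\qquad(x\in A).\tag{20}$$

We use anticommutativity and the identities $R_\tau^2=-I$ for $\tau\ne0$. Taking $x=q$ gives $p=(qp')q'$, and hence $pq'=-qp'=p'q$. Taking $x=pp'$ gives $p'q=-pq'$. This is a contradiction.

If one index is zero, we obtain $r_{g_1}r_{g_2}r_{g_3}=1$ for three distinct non-zero indices with sum zero. If none is $\ell$, the product of the three matrices anticommutes with $R_\ell$, so it is not $\pm I$. Otherwise, the indices are $\ell$, $\tau$ and $\tau+\ell$ for some non-zero $\tau\in U$. By Lemma 2, their product in any order is $\kappa_0\kappa_\tau$. This is not $1$, because $|U|\ge4$. □

**Lemma 7.** *Let $\varphi\in\mathcal S_0$ be non-zero, with all its vectors in the orbit of one regular vector. If $\delta\varphi=0$, then $\varphi$ has length at least $d$.*

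**Proof.** Let $\mathbf v$ be the regular vector. We can write $\varphi=\sum_{\alpha\in G}\alpha(c_\alpha T_{\mathbf v})$ with unique $c_\alpha\in A$. The equation $\delta\varphi=0$ means that $\sum_hc_{r_h\alpha}=0$ for all $\alpha$. Choose a real coordinate $F(\alpha)$ of $c_\alpha$ that is not identically zero. Changing its sign if necessary, we have $F(\alpha)>0$ for some $\alpha$.

For each $g\in V$, the equation $\sum_hF(r_hr_g\alpha)=0$ contains the positive term with $h=g$. Hence $F(r_hr_g\alpha)<0$ for some $h\ne g$. By Lemma 6, the same group element arises from at most two values of $g$. Thus $F$ is negative at $d/2$ or more points. Starting from one of these, the same argument gives $d/2$ or more points where $F$ is positive. □

**Lemma 8.** *There are disjoint non-empty subsets $H^0,H^1\subset G$, of equal size at most $d^2/16$, such that*
$$\delta\sum_{\alpha\in H^0}\alpha=\delta\sum_{\alpha\in H^1}\alpha.$$

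**Proof.** Let $e_\tau$ be the imaginary unit of $A_1\subset A_k$. For each $k\ge2$, let $H_k$ be generated by the elements $r_{g+\tau}r_g$, $g\in V$. The elements of $H_k$ with shifts $0$ and $\tau$ form two halves $H^0$ and $H^1$. Since $r_g=r_{g+\tau}(r_{g+\tau}r_g)$, we have $r_gH^0=r_{g+\tau}H^1$. Summing over $g$ gives the required equation.

It remains to bound $|H_k|$. Associativity gives $|H_2|=2$. For $k\ge3$, let $\widehat H$ be the copy of $H_{k-1}$ acting on $A_k$ by $(p,q)\mapsto(Qp,Qq)$. For $g\in U$, formula (12) gives $r_{g+\tau}r_g\in\widehat H\cup\widehat Hz$. Lemma 2 gives
$$r_{g+\tau+\ell}\,r_{g+\ell}=r_{g+\tau}r_g\,\kappa_0\kappa_\tau.$$
The involutions $z$ and $\kappa_0\kappa_\tau$ commute with each other and with $\widehat H$, whose elements have shift $0$ or $\tau$. Hence $|H_k|\le4|H_{k-1}|$, and $|H_k|\le2\cdot4^{k-2}=d^2/8$. □

**Theorem 4.** *Let $d\ge8$, and let $f$ be ordinary.*

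1. *Let $N_1$ be irreducible, with all hidden neurons regular and fewer than $d/2$ of them in each orbit. Let $N_2$ be any I/O-equivalent network with $n_2\le n_1$. Then $n_2=n_1$, and the networks are weight-equivalent. They are equivalent if both are bias-free, or if the weights of $N_1$ are separated.*
2. *There are two I/O-equivalent but inequivalent irreducible bias-free networks that have the same number $n\le d^2/16$ of hidden neurons, all regular.*

*For octonions, $d/2=d^2/16=4$, so the bound in part 1 is sharp.*

**Proof.** The space $\mathcal S_0$ is a direct sum over orbits, and $\delta$ preserves each summand. Let $n_i(O)$ be the number of neurons of $N_i$ in the orbit $O$.

If the $O$-components of $\sigma(N_1)$ and $\sigma(N_2)$ agree, then $n_2(O)\ge n_1(O)$ by the irreducibility of $N_1$. If they differ, then $n_2(O)>n_1(O)$. This is clear when $n_1(O)=0$. Otherwise, the orbit consists of regular vectors, and Proposition 3 and Lemma 7 give $n_1(O)+n_2(O)\ge d>2n_1(O)$.

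Since $n_2\le n_1$, all components agree and $n_2=n_1$. The common symbol has length $n_1$, so $N_2$ is irreducible, and its weights are those of $N_1$ up to order and sign changes. The output biases agree by Lemma 1. The assertion on hidden biases follows as in Theorem 2.

For part 2, take a regular $\mathbf v$ and $c\ne0$. The bias-free networks with $c_0=0$ and symbols $\sum_{\alpha\in H^i}\alpha(cT_{\mathbf v})$, $i=0,1$, are irreducible. They are I/O-equivalent by Lemma 8, and they have no weight vector in common, even up to sign. □

Regularity cannot be omitted from part 1. For $m=1$ and $g\ne0$, we have $\bar e_gf(e_gx)=f(x)$, so two inequivalent single neurons have the same I/O map.

On the other hand, part 1 shows that a regular bias-free neuron has no symmetry except the sign change, and that an irreducible pair of regular neurons cannot be merged. For the ordinary activation function, the failure in Theorem 2(2) therefore cannot be repaired by enlarging $\Gamma$.

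## 6. Split algebras and Clifford algebras

Let $B$ be a bilinear form on $V$ over $\mathbf F_2$, and put $\beta(g,h)=(-1)^{B(g,h)}$. Consider the two products

$$\text{(a)}\quad e_g\circ e_h=\beta(g,h)\,e_ge_h,\qquad\text{(b)}\quad e_g\circ e_h=\beta(g,h)\,e_{g+h}.\tag{21}$$

Diagonal forms in (a) give the split Cayley–Dickson algebras. Type (b) includes the real Clifford algebras $Cl_{p,q}$ with $p+q=k$ [18], for which $B(g,h)=\sum_{i>j}g_ih_j+\sum_{i>p}g_ih_i$.

**Theorem 5.** *Let $d\ge4$, and let $f$ reverse orientation. For either product in (21), Theorem 2(1) holds with $\Gamma=\{\pm1\}$, and Theorem 3 holds with operations 1–3.*

**Proof.** Left multiplication by $e_g$ is a signed permutation matrix with square $\pm I$, so it is symmetric or skew-symmetric. Put $e_g^*=e_g$ or $e_g^*=-e_g$ accordingly, and extend linearly. Then $\langle p\circ q,q'\rangle=\langle q,p^*\circ q'\rangle$. Real units and symbols are now defined with $\mathbf w^*$ in place of $\bar{\mathbf w}$, and Propositions 2 and 3 hold with the same proofs.

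Let $r_g^\circ\in P$ be the class of $q\mapsto q\circ e_g$. The proofs of Theorems 2(1) and 3 carry over once we show that $\delta^\circ=\sum_g\varepsilon_gr_g^\circ$ is invertible. We use the fact that every character $\psi$ of $V$ takes the value $-1$ an even number of times, so that $\prod_g\varepsilon_g\psi(g)=-1$.

In case (a), we have $r_g^\circ=r_gb_g$, where $b_g$ is the class of $e_h\mapsto\beta(h,g)e_h$. By bilinearity, $b_g$ lies in $K$ and is central in $P$, and $g\mapsto b_g$ is a homomorphism. On $W_\chi$, the element $\delta^\circ$ therefore acts as $\delta$ with signs $\varepsilon_g\chi(b_g)$. Their product is $-1$. The proof of Lemma 4 shows that this action is invertible for every $\chi$, and hence that $\delta^\circ$ is invertible.

In case (b), the map $g\mapsto r_g^\circ$ is a homomorphism. It suffices to show that $\sum_g\varepsilon_g\psi(g)\ne0$ for every character $\psi$ of $V$. This sum has $d$ terms $\pm1$, of which an odd number are negative. It is therefore congruent to $2$ modulo $4$. □

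## 7. Conclusions

For three-layered Cayley–Dickson networks of dimension $d\ge4$ with activation function (4), the uniqueness theorem without hidden biases holds exactly when $d=4$ or the activation function reverses orientation. In particular, placing the output weights on the right gives the real-valued form of the theorem in all these dimensions. In the same cases, the weights of irreducible networks remain unique when biases are allowed, and separation is the exact condition for the biases always to be unique.

Two questions remain open for $d\ge16$. For the ordinary activation function, we have located the smallest size of a regular counterexample only between $d/2$ and $d^2/16$. For orientation-preserving activation functions, the element $\Phi(\delta)$ in Theorem 3 is given by a finite computation, and we have no closed form comparable to (17).
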